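# The Cost of Adapting Convex Territories to Changes in Fleet Size in Dynamic Vehicle Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

A partitioning policy for the $m$-vehicle Dynamic Traveling Repairman Problem gives each vehicle its own territory. Pavone, Frazzoli and Bullo showed that territories of equal demand are within a factor $m$ of the best partition in heavy load, and proposed such policies for fleets whose size changes. We determine how far this factor can be improved when little territory may change hands. Territories are planar, convex, and of exactly equal demand. The *recourse* is the expected number of times that a random demand location changes vehicle while the fleet grows, one vehicle at a time, from $M$ to $2M$.

First, we show that recourse $O(\log M)$ is achievable for every demand density, and that some densities require $\Omega(\log M)$. Second, we show that a heavy-load factor of at most $H$ is always achievable with recourse $O((1+M/H^2)\log^5M)$. Finally, we construct densities for which it requires recourse $\Omega(M/(H^2\log(2H)))$. Thus, in the worst case, polylogarithmic recourse improves the factor $m$ to $\sqrt m$ and no further, up to logarithmic factors. A constant heavy-load factor can force a constant fraction of all demand to be reassigned at an average change.

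## I. Introduction

In the $m$-vehicle Dynamic Traveling Repairman Problem ($m$-DTRP) [2], demands arrive at random times and locations, and $m$ vehicles must serve them with small expected system time. A convenient form of coordination is to divide the environment into territories, one per vehicle. Fleets, however, gain and lose members, and the territories must then be redrawn. Whenever a location changes hands, so do the demands waiting there.

Pavone, Frazzoli and Bullo [1] developed partitioning policies with three goals: stability under every load, good performance in heavy load, and adaptation to network changes, including changes in the number of vehicles. Let $f$ be the demand density. Stability calls for a partition that is equitable for $f$. Any such partition loses at most a factor $m$ in heavy load [1, Theorem 6.6], and the loss disappears if it is also equitable for $f^{1/2}$ [1, Theorem 6.1]. Convex partitions with both properties always exist [3], [4]. This suggests that the factor $m$ could be removed by a better partitioning algorithm. We show that, for convex territories, removing it conflicts with the third goal, whatever the algorithm.

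Reassignment costs have been studied in other settings. Consistent hashing [5], [6] keeps servers approximately balanced with few moves, but puts no constraint on the shape of a share. Friedman, Psomas and Vardi [7] trade fairness against the number of agents disturbed by an arrival. Closest to our geometry, Segal-Halevi [8] redivides a polygon once into convex pieces, trading approximate fairness against the value retained by previous owners. We know of no earlier nontrivial bound on the reassignment along a sequence of exactly equitable convex partitions, with or without a heavy-load requirement.

We make three contributions, all for planar, convex, exactly equitable territories.

1. The worst-case recourse over a doubling of the fleet is $\Theta(\log M)$. For comparison, it is constant without convexity, and $\Theta(M)$ for parallel strips.
2. For every density, we construct partitions with heavy-load factor at most $H$ and recourse $O((1+M/H^2)\log^5M)$.
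3. This trade-off is optimal in the worst case, up to logarithmic factors, for every $H$.

The lower bounds hold even for a central planner who knows $f$ and all future changes. Their densities depend on $M$ and $H$. The constructions are centralized, use $f$, and bound the total cost of a doubling rather than each individual change.

Section II collects background, and Section III formulates the problem and states the main theorem. Sections IV and V give the two constructions, Section VI proves the lower bounds, and Section VII concludes.

## II. Preliminaries

The symbols $O,\Omega,\Theta$ hide absolute constants. We ignore null sets, and write $\|x\|$ for the distance from a real number $x$ to the nearest integer.

### A. Equitable Partitions and Centerpoints

A *convex $m$-partition* of a compact convex set $\mathcal Q\subset\mathbb R^2$ consists of $m$ closed convex *cells* that have disjoint interiors and cover $\mathcal Q$. It is *equitable* for a measure if all cells have the same mass. Any two positive densities on $\mathcal Q$ admit a convex $m$-partition that is equitable for both [3], [4].

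A finite, absolutely continuous, compactly supported planar measure has a *centerpoint*: a point such that every closed half-plane containing it carries at least a third of the mass [9].

### B. Lines Cutting Two Separated Sets

Let $K$ and $B$ be convex bodies to the left and right of a vertical line, each with a positive density. For every $(\alpha,\beta)\in(0,1)^2$, exactly one nonvertical line $\ell(\alpha,\beta)$ has a fraction $\alpha$ of $K$ and a fraction $\beta$ of $B$ below it (cf. [10]). Existence follows by fixing $\alpha$ and letting the slope run from $-\infty$ to $+\infty$. Uniqueness holds because two lines cannot cross on both sides of the vertical line. By uniqueness and compactness, $\ell$ is continuous.

### C. Two Combinatorial Facts

Let a nonnegative matrix $w$ have row sums $1$ and column sums at most $1$. By the Birkhoff–von Neumann theorem, there is a random injection $\varphi$ from rows to columns with $\mathbb P[\varphi(k)=l]=w(k,l)$.

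Minors of planar graphs are planar, and a simple bipartite planar graph has at most twice as many edges as vertices.

## III. Problem Formulation and Existing Results

### A. Problem Formulation

Let $\mathcal Q\subset\mathbb R^2$ be compact and convex with nonempty interior. Let $f>0$ be a probability density on $\mathcal Q$, and put

$$\mu(A)=\int_Af,\qquad \nu(A)=\frac{\int_Af^{1/2}}{\int_{\mathcal Q}f^{1/2}}.$$

*Definition 3.1:* A *schedule* consists of a convex, $\mu$-equitable $m$-partition $P_m$ for each $m\in\{M,\dots,2M\}$. The cells of each $P_m$ carry distinct labels. The *recourse* of the schedule is

$$R=\sum_{m=M}^{2M-1}\mu\{x:\ x\text{ has different labels in }P_m\text{ and }P_{m+1}\}.$$

The *heavy-load factor* of $P_m$ is $h(P_m)=m\sum_{C\in P_m}\nu(C)^2$.

We refer to $m$ as time. Labels represent vehicles, but we allow several labels to appear or disappear in one step. This gives no advantage: the new labels can be handed to the freed vehicles and the newcomer without increasing $R$.

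A schedule also handles departures. If the wrong vehicle leaves, the one that was due to leave takes its place, at an extra cost of at most one cell.

Let $R^*(M,H)$ be the supremum over $f$ of the infimum of $R$ over schedules with $h(P_m)\le H$ for all $m$. The value $H=\infty$ means that there is no heavy-load requirement.

### B. Existing Results

Let $\lambda$ be the arrival rate, $v$ the speed, and $\varrho$ the load factor. A cell with $\mu(C)>1/m$ is overloaded for some $\varrho<1$. Hence a load-independent partition must be exactly equitable to be stable at every load.

Suppose that each vehicle uses a policy whose single-vehicle system time, as $\varrho\to1^-$, is asymptotic to $\gamma\lambda(\int f^{1/2})^2/(v^2(1-\varrho)^2)$. The computation in [1, Eq. (19)] gives

$$\bar T\sim h(P_m)\,\gamma\,\frac{\lambda\left(\int_{\mathcal Q}f^{1/2}\right)^2}{m^2v^2(1-\varrho)^2}.$$

We have $1\le h(P_m)\le m$, with $h(P_m)=1$ exactly when $P_m$ is also $\nu$-equitable. Thus $h$ is the loss relative to the best equitable partition. Our results do not depend on the value of $\gamma$.

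The partitions of Section II-A give $R^*(M,1)\le M$. Every schedule has $R\ge\sum_m1/(m+1)\ge1/2$. With arbitrary measurable territories, this sum, which is less than $\ln2$, is attained with $h=1$. Indeed, by Lyapunov's convexity theorem, the newcomer can take a fraction $1/(m+1)$ of both measures from every territory.

Convexity is not part of the general definition of a partitioning policy in [1]. It holds for the Voronoi and simultaneously equitable partitions invoked there, and for the power diagrams computed by the distributed algorithms of [11].

### C. Toward Partitions that Adapt to the Fleet Size

*Theorem 3.2 (Main result):* For every environment $\mathcal Q$ as above and every $M\ge2$,

$$R^*(M,\infty)=\Theta(\log M).$$

Moreover, there are absolute constants $c,C>0$ such that, for every $H\ge1$,

$$c\left(\log M+\frac{M}{H^2\log(2H)}\right)\le R^*(M,H)\le C\left(1+\frac M{H^2}\right)\log^5M.$$

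This follows from Theorems 4.2, 5.1, 6.2 and 6.3. Since $1/2\le R^*\le M$, we may assume in the proofs that $M$ exceeds any fixed constant.

## IV. The Fan Tree Schedule

In Sections IV and V we rescale $\mu$ to have total mass $M$, and keep $\nu(\mathcal Q)=1$. A cell at time $m$ then has mass $a_m=M/m\in[1/2,1]$. "Mass" always refers to $\mu$.

### A. Moving Regions

For $y\ge0$, put $[y]_m=a_m\lfloor y/a_m\rfloor$. The integers $\lfloor y/a_m\rfloor$ are nondecreasing and at most $2y$, so

$$y-1<[y]_m\le y,\qquad \sum_m\big|[y]_{m+1}-[y]_m\big|\le3y.\tag{1}$$

Write $D(X,X')=\max\{\mu(X\setminus X'),\mu(X'\setminus X)\}$.

A *moving region* $X$ is a sequence of convex sets $X_m\subset\mathcal Q$ together with a convex *nominal set* $X^\circ\subset\mathcal Q$. We use the following terms.

- Its *drift* is $\max_mD(X_m,X^\circ)$.
- Its *variation* is $\operatorname{var}X=\sum_mD(X_m,X_{m+1})$.
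- Its *envelope* is $\hat X=X^\circ\cup\bigcup_mX_m$.
- It is *integral* if $\mu(X_m)$ is a multiple of $a_m$ for every $m$.

To *tile* $X$ is to divide every $X_m$ into labeled convex cells of mass $a_m$. The *cost* is the sum over $m$ of the mass of points of $X_{m+1}$ that did not have the same label in $X_m$. If moving regions partition $\mathcal Q$ at every time, tiling them with disjoint label sets gives a schedule. Its recourse is the total cost divided by $M$.

*Lemma 4.1 (Nested cuts):* Let $Y=X\cap G$ and $Y'=X'\cap G'$, where one of the sets $G,G'$ contains the other. Then

$$D(Y,Y')\le D(X,X')+|\mu(Y)-\mu(Y')|.$$

*Proof:* If $G\subset G'$, then $Y\setminus Y'\subset X\setminus X'$. Also $\mu(Y'\setminus Y)=\mu(Y\setminus Y')+\mu(Y')-\mu(Y)$. ∎

The lemma applies to both sides of a translating line or a rotating ray, and it controls both drift and variation.

### B. Description and Analysis

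*Theorem 4.2 (Cost of the Fan Tree):* Let $X$ be an integral moving region with drift at most $\Lambda$, where $1\le\Lambda\le\mu(X^\circ)$. Then $X$ can be tiled at cost

$$O\big(\Lambda\,(\operatorname{var}X+\mu(X^\circ))\log M\big).$$

In particular, taking $X_m=X^\circ=\mathcal Q$ and $\Lambda=1$ gives $R^*(M,\infty)=O(\log M)$.

Algorithm 1 builds a fixed binary tree, measuring all masses within $X^\circ$. A node $n$ has a convex set $S_n\subset\mathbb R^2$ of mass $s_n$, and a half-plane $G_n$.

---

**Algorithm 1: Fan Tree**

1. The root has $S_n=\mathbb R^2$, and $G_n$ is disjoint from $\mathcal Q$.
2. If $s_n\le32\Lambda$, the node is a leaf.
3. Otherwise, enlarge $G_n$ by translation until it has swept a slab of $S_n$ of mass $12\Lambda$. Let $p_n$ be a centerpoint of this slab.
4. Draw the line through $p_n$ parallel to $\partial G_n$. Bisect the part of $S_n$ on the side away from $G_n$ by a ray from $p_n$. The two halves are the children.
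5. The *wall* of a child $n'$ is its boundary ray along this line. The wall may rotate about $p_n$ into the child, trimming off a wedge of mass up to $4\Lambda$. Let $G_{n'}$ be the half-plane that cuts this largest wedge from $S_{n'}$. Recurse.

---

*Proof of Theorem 4.2:* At most $16\Lambda$ of the mass of an internal node is outside its children. Each child therefore has mass between $8\Lambda$ and half that of its parent. The tree has depth $O(\log M)$ and $O(\mu(X^\circ)/\Lambda)$ nodes.

At the root put $Y_n(m)=X_m$. At any other node, obtain $Y_n(m)$ by trimming $X_m\cap S_n$ to mass $[s_n-\Lambda]_m$. The amount to remove lies in $[0,2\Lambda+1]$, and the largest wedge contains mass at least $3\Lambda$ of $X_m$. So this is possible.

The set $Y_n(m)$ is convex. It contains the corresponding sets of its children, because trimming takes place inside $G_n$. The sets $S_n$ at one depth are disjoint, so Lemma 4.1 and (1) give, at each depth,

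$$\sum_n\operatorname{var}Y_n\le2\operatorname{var}X+3\mu(X^\circ).\tag{2}$$

Let $Z_n(m)$ be $Y_n(m)$ minus the sets of its children. These sets partition $X_m$, and their masses are multiples of $a_m$ of size $O(\Lambda)$. At a leaf, cut $Z_n(m)$ into cells by vertical lines.

At an internal node, $Z_n(m)$ is the intersection of $Y_n(m)$ with a possibly reflex sector at $p_n$. Cut it into cells by rays from $p_n$. Every half-plane through $p_n$ contains mass at least $4\Lambda-\Lambda>1$ of the part of $X_m$ in the slab, and that part lies in $Y_n(m)$. Hence each cell has angle less than $\pi$ and is convex.

Give the $j$th cell of $Z_n(m)$ the label $(n,j)$, ordering by abscissa or by angle from the bisecting ray. Put

$$\epsilon_m=D(Z_n(m),Z_n(m+1))+\Lambda(a_m-a_{m+1}).$$

Two applications of Lemma 4.1 show that a label present at both times gains mass $O(\epsilon_m)$. Comparing the masses of $Z_n(m)$ and $Z_n(m+1)$ shows that new labels receive total mass $O(\epsilon_m)$.

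There are $O(\Lambda)$ labels, so node $n$ costs $O(\Lambda(\operatorname{var}Z_n+\Lambda))$. Finally, $\operatorname{var}Z_n$ is at most the sum of the variations of $Y$ at $n$ and its children. Summing with (2) proves the claim. ∎

### C. Discussion

Any one cell of the Fan Tree may contain almost all of $\nu$. Splitting that cell's share among many vehicles is expensive if it lies near the root, where much mass is exchanged. The next construction routes the large exchanges through sets of small $\nu$-measure.

## V. The Corridor Schedule

*Theorem 5.1 (Recourse with a heavy-load guarantee):* For every $f$ and $H\ge1$, there is a schedule of recourse $O((1+M/H^2)\log^5M)$ in which every cell $C$ of $P_m$ has $\nu(C)\le H/m$. In particular, $h(P_m)\le H$.

We first prove two lemmas.

### A. Spreading the Second Measure

*Lemma 5.2:* Fix a constant $\Lambda\ge1$. Let $X$ be an integral moving region with drift at most $\Lambda\le\mu(X^\circ)$, and let $\operatorname{var}X+\mu(X^\circ)\le V$. Suppose that

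$$\eta\ge c_1\,\frac{\nu(\hat X)}{\mu(X^\circ)}\log M,$$

where $c_1=c_1(\Lambda)$ is large enough. Then $X$ can be tiled by cells of $\nu$-measure $O(\eta)$ at cost $O((1+\nu(\hat X)/\eta)V\log^3M)$. The hidden constants may depend on $\Lambda$.

*Proof:* If $\nu(\hat X)\le\eta$, apply Theorem 4.2. Otherwise put $z=\eta\mu(X^\circ)/\nu(\hat X)$, so that $c_1\log M\le z\le\mu(X^\circ)$.

*Step 1: a ternary tree.* Each node has a convex nominal set, of mass $s\ge z$, and a larger *enclosure*, of $\nu$-measure $rs$. At the root these are $X^\circ$ and $\hat X$. Within a node, restrict $\mu$ to the nominal set and $\nu$ to the enclosure. The node is a leaf if $s\le18z$.

Otherwise let $p$ be a centerpoint of $\mu$. By continuity, some line through $p$ has $\nu=r\mu$ on both sides. Consider one side, of mass $\sigma\ge6z$, and sweep it by a ray from $p$. Let $F(y)$ be the value of $\nu-r\mu$ on the swept sector of mass $y$. Then $F$ is continuous, $F(0)=F(\sigma)=0$, and $F(y)+ry$ is nondecreasing.

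Let $y_1$ be the least $y\ge5z$ with $F(y)\le rz$. Since $F(\sigma-z)\le rz$, we have $y_1\le\sigma-z$. Moreover,

$$|F(y)|\le5rz\qquad\text{for }y_1-4z\le y\le y_1.\tag{3}$$

The upper bound follows from monotonicity. For the lower bound, $F(y)\ge-ry$ when $y\le5z$, and $F(y)\ge0$ when $5z<y\le y_1$.

We thus obtain a wedge of mass $4z$ on each side of the line. The two rays that bisect their masses bound a convex sector, which contains one half of the line. Use the other half of the line as a fixed wall. Place a movable wall in each of the two half-wedges inside the convex sector. Its nominal position leaves mass $z$ of the half-wedge on either side.

The three walls define three children. For all positions of the walls, each child's sector lies in a half-plane through $p$. So each child is convex, with nominal mass $s'\in[z,2s/3]$.

The enclosure of a child is the part of the parent's enclosure that its sector can cover. By (3), its $\nu$-measure is at most $r(s'+2z)+10rz$. Hence $r'\le r(1+12z/s')$. Along any branch $\sum z/s'\le3$, so $r$ grows by at most a constant factor. Consequently every leaf has an enclosure of $\nu$-measure $O(\eta)$. There are at most $\nu(\hat X)/\eta$ leaves.

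*Step 2: moving the walls.* Order the children of each node by angle from the fixed wall. This orders the leaves. If the first $i$ leaves have nominal mass $y_i$, prescribe their total mass at time $m$ to be $[y_i]_m$. For all leaves together, prescribe $\mu(X_m)$ instead. Any consecutive group of leaves then has a prescribed mass within $\Lambda+1$ of nominal, with total variation $O(V)$ in $m$.

Position the walls from the root downward, making two nested cuts at each node. By Lemma 4.1, each cut adds at most $\Lambda+1$ to the drift and $O(V)$ to the variation. A branch has $O(\log M)$ cuts. Inductively, all drifts are $O(\log M)$, and so the range $z\ge c_1\log M$ suffices to position the next wall.

The leaves are now integral moving regions, contained in their enclosures. They have drift $O(\log M)$ and variation $O(V\log M)$. Theorem 4.2 tiles each at cost $O(V\log^3M)$. ∎

### B. Finding Corridors

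*Lemma 5.3:* Let $K,B$ be as in Section II-B, let $0<\delta\le1/6$, and let $\omega$ be a finite measure on the plane. There are $\alpha,\beta\in[1/3,2/3]$ with the following property. Put $\ell=\ell(\alpha,\beta)$ and $\ell^\pm=\ell(\alpha\pm\delta,\beta\pm\delta)$, and define the *corridors*

$$N^+=\{\text{above }\ell,\text{ below }\ell^+\},\qquad N^-=\{\text{below }\ell,\text{ above }\ell^-\}.$$

Then $\omega(N^+\cup N^-)=O(\delta)\,\omega(\mathbb R^2)$.

*Proof:* Choose $(\alpha,\beta)$ uniformly among the $\Omega(\delta^{-2})$ points of $\delta\mathbb Z^2\cap[1/3,2/3]^2$. Fix a point $x$. As a line through $x$ runs through all slopes, it sweeps every other point at most once. The fractions of $K$ and $B$ below it therefore trace a curve of length at most $2$.

If $x\in N^+\cup N^-$, then by continuity $x\in\ell(\alpha+t,\beta+t)$ for some $|t|\le\delta$. So $(\alpha,\beta)$ is within $2\delta$ of this curve. Only $O(1/\delta)$ grid points have that property. Hence $\mathbb P[x\in N^+\cup N^-]=O(\delta)$, and integrating against $\omega$ proves the lemma. ∎

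Each corridor is convex, and contains at least a fraction $\delta$ of both $K$ and $B$.

### C. Description and Analysis

Let $u=\max\{c_2M\log M/H,\ c_2\sqrt M\}$, where $c_2$ is a large constant. If $u>M/12$, then $H=O(\log M)$, and simultaneously equitable partitions prove Theorem 5.1. Assume henceforth that $u\le M/12$.

A *station* is an integral moving region $A$ of nominal mass $s$, drift at most $1$, and variation $O(s)$, equipped with a line $e$. The line divides $A^\circ$ into a *hub* $K$ of mass $u$ and a possibly empty *body* $B$. On the body's side of $e$, every $A_m$ coincides with $B$. We write $K_m$ for the rest of $A_m$.

To start, divide the middle third of the mass of $\mathcal Q$ into vertical slabs of mass $2u$, ignoring any remainder. One slab has $\nu$-measure $O(u/M)$. Its vertical bisector divides $\mathcal Q$ into two stations, whose hubs are the halves of the slab. At time $m$, shift the bisector so that the left station, of nominal mass $s$, has mass $[s]_m$.

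Algorithm 2 divides a station into two child stations and five *pieces*. We draw $e$ vertically, with the hub on the left.

---

**Algorithm 2: Corridor Step**

1. If $s\le13u$, declare the whole station a piece and stop.
2. Apply Lemma 5.3 with $\delta=2u/\mu(B)$ and $\omega=\nu|_{\hat A}$. Let $g^-,g,g^+$ be the points where $\ell^-,\ell,\ell^+$ meet $e$. Put $\kappa=\delta u$.
3. In the part of $B$ above $\ell$, rotate a ray about $g^+$ downward from $\ell^+$ until it has swept mass $u$. The set above the ray is a child station. Its line is $\ell^+$, and its hub is the swept wedge. Call the set below the ray $B^+$.
4. In $K$, rotate a ray about $g$ upward from $\ell$ until it has swept mass $\kappa/4$. In the part of $K$ above this ray, rotate a ray about $g^+$ downward from $\ell^+$ until it has swept mass $\kappa/4$. This divides that part into an upper set $T^+$ and a lower set $E^+$.
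5. Perform steps 3 and 4 symmetrically below $\ell$. Let $T^0$ be the wedge of $K$ between the two rays from $g$.
6. The pieces are $T^+,T^0,T^-$ and the *connectors* $E^+\cup B^+$ and $E^-\cup B^-$. Recurse on the children.

---

*Proof of Theorem 5.1:* We check the geometry, move the rays, and then add up the costs.

*Geometry.* The line $\ell^+$ is above $\ell$ somewhere on each side of $e$. Hence $g^+$ is above $g$, and likewise $g$ is above $g^-$. All three points belong to $K\cap B$, because the lines meet both parts of the convex set $A^\circ$.

Each corridor has mass at least $2u$ in $B$ and at least $\kappa$ in $K$. Thus all the rotations are possible. The sets $T^\pm,T^0,E^\pm$ have mass at least $\kappa/4$, and $B^\pm$ have mass at least $u$. Note that $\kappa\ge2u^2/s\ge2c_2^2$.

*Motion.* At time $m$, prescribe mass $[y]_m$ for each child or piece of nominal mass $y$, except for the lower connector. It receives what remains of $\mu(A_m)$, which is also a multiple of $a_m$.

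Each child is cut from a fixed set, so by (1) it has drift at most $1$ and variation at most three times its mass. Its ray stays within its nominal hub. It is therefore a station.

The prescriptions also determine the masses of the five parts of $K_m$. These are within $O(1)$ of nominal, and have total variation $O(s)$. Realize them by rotating the four rays in the order in which they were introduced. By Lemma 4.1, all pieces have drift $O(1)$ and variation $O(s)$. These constants depend neither on the depth nor on $c_2$. Since $\kappa/4$ is a sufficiently large constant, no ray returns past the line from which it started.

The sets $T^\pm,T^0$ are clearly convex at all times. The sets $E^+$ and $B^+$ are convex, lie in $N^+$, and contain the segment $[g,g^+]=N^+\cap e$. Any segment from one set to the other crosses $e$ inside $[g,g^+]$, so their union is convex. The same holds for the lower connector.

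*Cost.* For a station $A$, let $w_A$ be the $\nu$-measure of its parent's envelope. Put $w_A=1$ for the first two stations. The envelope of the hub of $A$ lies in a corridor of its parent, or in the initial slab. It therefore has $\nu$-measure $O(w_Au/s)$. It follows that every piece $X$ of $A$ satisfies

$$\nu(\hat X)=O(w_Au/s),\qquad \nu(\hat X)/\mu(X^\circ)=O(1/u).\tag{4}$$

Indeed, $T^\pm$ and $T^0$ lie in the hub and have mass at least $u^2/(2s)$. A connector lies in a corridor of $A$ and has mass at least $u$. A station that stops in step 1 has $u\le s\le13u$ and $\nu(\hat A)\le w_A$.

By (4), Lemma 5.2 applies to all pieces with $V=O(s)$ and a common $\eta=\Theta(\log M/u)$. Every resulting cell has $\nu$-measure $O(\log M/u)$, which is at most $H/(2M)$ when $c_2$ is large. The pieces of $A$ cost

$$O\big((s+w_Au^2/\log M)\log^3M\big).$$

At each depth $\sum s\le M$ and $\sum w_A=O(1)$, because children lie in disjoint fixed parts of their parents' bodies. A child has at most two thirds of its parent's mass, so there are $O(\log M)$ depths. Dividing the total cost by $M$ gives

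$$R=O\left(\log^4M+\frac{u^2}M\log^3M\right)=O\left(\log^4M+\frac M{H^2}\log^5M\right).\qquad∎$$

## VI. Lower Bounds

### A. A Hard Environment

Both lower bounds use the same example. Nearly all demand lies along a circular road, while nearly all of $\nu$ lies near a point off the road.

An *arc schedule* is defined as in Definition 3.1, with $\mu$ replaced by normalized length on a semicircle $\Gamma$ in the interior of $\mathcal Q$. Identify $\Gamma$ with $[0,1]$. The *trace* of a cell is its intersection with $\Gamma$. A point $x\in[0,1]$ is a *break* of $P_m$ if no trace has positive mass on both sides of $x$. Every break of $P_m$ is a multiple of $1/m$.

*Lemma 6.1:* If $R^*(M,H)<R_0$, there is an arc schedule of recourse at most $R_0$ in which each $P_m$ has at least $m/H$ breaks in $(0,1]$.

*Proof:* Choose the whole circle inside the interior of $\mathcal Q$, and a point $o$ on it outside $\Gamma$. Let $U_\varepsilon$ be the $\varepsilon^4$-neighborhood of $\Gamma$, and let $O_\varepsilon$ be the disk of radius $\varepsilon$ about $o$. Take

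$$f_\varepsilon\ \propto\ \frac{\mathbf 1_{U_\varepsilon}}{|U_\varepsilon|}+\varepsilon\frac{\mathbf 1_{O_\varepsilon}}{|O_\varepsilon|}+\varepsilon^4 .$$

The integral of $f_\varepsilon^{1/2}$ is of order $\varepsilon^{3/2}$ on $O_\varepsilon$, and of order $\varepsilon^2$ elsewhere. As $\varepsilon\to0$, therefore, $\mu_\varepsilon$ converges weakly to normalized length $\mu_\Gamma$, and $\nu_\varepsilon$ converges to the point mass at $o$.

For each $f_\varepsilon$, take a schedule with factor at most $H$, recourse below $R_0$, and labels $1,\dots,m$ at time $m$. Along a subsequence, all cells converge in Hausdorff distance. At each time the limits are convex, cover $\mathcal Q$, and have disjoint interiors.

By weak convergence, each limit cell has $\mu_\Gamma$-mass at least $1/m$, and hence nonempty interior. Two such cells are separated by a line, so they share at most two points of $\Gamma$. All masses thus equal $1/m$.

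If $C_\varepsilon\to C$ and $C'_\varepsilon\to C'$, then $\limsup\mu_\varepsilon(C_\varepsilon\cap C'_\varepsilon)\le\mu_\Gamma(C\cap C')$. So the mass that keeps its label does not decrease in the limit, and the limiting recourse is at most $R_0$.

The $\nu_\varepsilon$-measure of a cell tends to zero unless its limit contains $o$. By Cauchy–Schwarz, at least $m/H$ cells of the limit $P_m$ contain $o$.

Let $C$ be one of them. No other trace contains points on both sides of two points $y,y'$ of the trace of $C$, since the chord joining them would enter the interior of the triangle $oyy'$. It follows that the essential supremum of the trace of $C$ is a break, and that different cells containing $o$ give different breaks. ∎

### B. The Price of a Heavy-Load Guarantee

*Theorem 6.2:* For $1\le H<\infty$, we have $R^*(M,H)=\Omega\big(M/(H^2\log(2H))\big)$.

*Proof:* Since $R^*\ge1/2$, we may assume that $M\ge41000H^2$. Consider an arc schedule as in Lemma 6.1, with recourse $R$. A *block* is an interval $[x,y)$ between consecutive breaks.

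*Step 1: misaligned breaks force relabeling.* Suppose that a break $x'$ of $P_{t'}$ lies in a block $[x,y)$ of $P_t$. Consider the labels whose trace lies in this block at time $t$, and to the right of $x'$ at time $t'$. Let $U$ be the union of their traces at time $t$.

Almost every point of $U\mathbin\triangle[x',y)$ has different labels at the two times. Both $y$ and the length of $U$ are multiples of $1/t$. The relabeled mass in the block is therefore at least

$$\frac{\|tx'\|}t\ge\frac{\|(t-t')x'\|}{2M}.\tag{5}$$

*Step 2: blocks recur.* Over all times there are at least $M^2/H$ blocks, each of length at least $1/(2M)$. Since $\sum_{j\ge0}2^{-j/2}<4$, there is a scale $\xi=2^j/(2M)$ for which the number $N$ of blocks with length in $[\xi,2\xi)$ is at least $2^{-j/2}M^2/(4H)$. Hence

$$\frac M{8H}\le N\xi\le M+1,\qquad N^2\xi\ge\frac{M^3}{32H^2}.\tag{6}$$

Assign each of these blocks to a point $p\in\xi\mathbb Z$ that it contains. There are at most $2/\xi$ such points. A *return* is a pair of blocks assigned to the same $p$ and consecutive in time among those blocks. Its *gap* $q$ is the difference of their times.

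There are at least $N-2/\xi\ge7N/8$ returns. For each $p$, the gaps sum to at most $M$. Put $q_0=16M/(N\xi)$, which lies in $[8,128H]$. At most $N/8$ returns have gap greater than $q_0$.

*Step 3: most returns are misaligned.* In a return, the larger left endpoint $x'$ of the two blocks lies in both, and $|x'-p|\le2\xi$. Put

$$\varepsilon=\frac{N\xi}{32M(1+\ln q_0)}.$$

If $\|qx'\|\le\varepsilon$, then $p$ is within $\varepsilon/q+2\xi$ of one of $0,1/q,\dots,1$. For a given $q$, this leaves at most $4\varepsilon/\xi+10q$ choices of $p$. Each has at most $M/q$ returns of gap $q$. By (6), the number of returns with $q\le q_0$ and $\|qx'\|\le\varepsilon$ is at most

$$\frac{4M\varepsilon}\xi(1+\ln q_0)+10Mq_0\le\frac N8+\frac{5120H^2}MN\le\frac N4.$$

So at least $N/2$ returns have $\|qx'\|>\varepsilon$. By (5), each forces mass at least $\varepsilon/(2M)$ in $[p-2\xi,p+2\xi]$ to be relabeled between its two times. Returns at one $p$ use disjoint steps, and each location lies in at most five of these intervals. Therefore

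$$R\ge\frac{N\varepsilon}{20M}\ge\frac{M}{20480\,H^2\,(1+\ln(128H))}.\qquad∎$$

The proof uses only the number of breaks. With $H=1$, it also shows that strips of a fixed direction have recourse $\Omega(M)$ for every density.

### C. The Price of Convexity

*Theorem 6.3:* $R^*(M,\infty)=\Omega(\log M)$.

We charge a separate cost to each time scale, in the spirit of the information transfer method of Pătraşcu and Demaine [12]. At one scale we use random sampling and planarity, as in the probabilistic proof of the crossing lemma [13].

By Lemma 6.1, it suffices to consider an arc schedule, with labels $1,\dots,m$ at time $m$. Rescale the arc to have mass $M$, so that traces have mass in $[1/2,1]$ and the total relabeled mass is $MR$.

We first rename the labels. Greedily divide the lifetime of each label into maximal intervals during which its traces have a common part of positive mass. Use a fresh name for each interval. By the time it is renamed, a label has lost almost every point it held at the start of the interval. So there are at most $2MR$ renamings, and each costs at most $1$. The new total relabeled mass $W$ satisfies $W\le3MR$.

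For times $t<t'$, define a graph $G$ on the labels in use at $t$ or $t'$. Distinct labels $k,l$ are adjacent if the trace of $k$ at time $t$ and that of $l$ at time $t'$ overlap in positive mass.

*This graph is planar.* Glue two copies of the disk along the circle, and draw $P_t$ on one copy and $P_{t'}$ on the other. Choose an interior point in each cell. Join each overlapping pair by two segments through a separate point of their common trace. This is a drawing without crossings. After the renaming, the two copies of a label used at both times are adjacent. Contracting those edges gives $G$.

Now consider a window with times $t_i=t_0+i\tau$, $i=0,1,2,3$. Its $i$th part consists of the steps from $t_{i-1}$ to $t_i$. Let $b$ be the mass of points relabeled in at least two of the three parts. Let $\theta_i(k)$ be the total mass gained or lost by label $k$ in part $i$, truncated at $1$. Put

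$$\Sigma=\sum_k\sum_i\theta_i(k),\qquad\Pi=\sum_k\sum_{i<j}\theta_i(k)\theta_j(k).$$

*Lemma 6.4:* If $\tau\le\sqrt M$, then $\tau=O(b+\Pi+\tau\Sigma/M)$.

*Proof:* Let $G$ be the planar graph for $t_0$ and $t_3$. Let $V_i$ be the set of labels at time $t_i$. The labels in $S=V_0\cap V_3$ are in use throughout the window. Every retired label loses mass at least $1/2$, so $|S|\ge M-2\Sigma$.

*Step 1: three independent random forests.* Fix $i\in\{1,2,3\}$. Let $w(k,l)$ be the fraction of the trace of $k\in V_{i-1}$ at time $t_{i-1}$ that belongs to $l\in V_i$ at time $t_i$. Put $w=0$ for other pairs. The row sums are $1$, and the column sums are $t_{i-1}/t_i$.

Choose a random injection $\varphi:V_{i-1}\to V_i$ as in Section II-C. Call the $\tau$ labels outside its image *roots*. Send flow $(t_i/\tau)w(k,l)$ from $k$ to $l$, and flow $t_{i-1}/\tau$ from $\varphi(k)$ to $k$. At a label that is not a root, the net outflow is $1$ if the label belongs to $V_{i-1}$, and $0$ otherwise. Delete loops and cancel directed cycles.

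Each non-root with positive outflow now independently chooses one outgoing arc, with probability proportional to its flow. Following these arcs from $s\in S$ until the first root gives a simple path $\gamma_i(s)$. Two paths with the same index $i$ coincide after they meet.

Given $\varphi$, induction in topological order shows that the expected number of paths on an arc is at most its flow. Averaging over $\varphi$, this number is at most $(2M/\tau)(w(k,l)+w(l,k))$ for the arc from $k$ to $l$. Consequently, the expected number $n_i(k)$ of paths containing $k$ satisfies

$$n_i(k)\le\mathbf 1_S(k)+\frac{4M}\tau\theta_i(k).\tag{7}$$

If distinct labels $k,l$ are not adjacent in $G$, almost every point counted by $w(k,l)$ is also relabeled in another part of the window. The sum of $w$ over such pairs is at most $2b$. So the expected number of paths $\gamma_i(s)$ that use a non-edge of $G$ is at most $8Mb/\tau$.

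*Step 2: sampling.* Select each $s\in S$ independently with probability $p=20\tau/M$. Discard a selected $s$ if one of its three paths uses a non-edge. Also discard it if $\gamma_i(s)$ meets $\gamma_j(s')$ for some $i\ne j$ and some other selected $s'$. By independence and (7), the expected number of survivors is at least

$$p|S|-\frac{24pMb}\tau-p^2\sum_{i\ne j}\sum_kn_i(k)n_j(k)\ \ge\ 20\tau-O\left(b+\Pi+\frac{\tau\Sigma}M+\frac{\tau^2}M\right).\tag{8}$$

*Step 3: there are at most $9\tau$ survivors.* For a survivor $s$, cut $\gamma_i(s)$ just after its last vertex that lies on another path of $s$. Call the two parts its *head* and its *tail*. The union $J_s$ of the three heads is connected.

The set $J_s$ meets no path of another survivor. For paths with different indices, this is the survival condition. A path with the same index that met a head would follow it to its last vertex, and would then meet a path of $s$ with a different index.

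If a tail is empty, $J_s$ contains a root. This happens for at most $3\tau$ survivors. Let $n$ be the number of the others, and group their tails by index and root. The groups form at most $3\tau$ connected sets, disjoint from each other and from all the $J_s$.

Contract these sets and the $n$ sets $J_s$. We obtain a simple bipartite minor of $G$ with $3n$ edges and at most $n+3\tau$ vertices. Thus $3n\le2(n+3\tau)$, so $n\le6\tau$.

Comparing the bound $9\tau$ with (8), and using $\tau^2/M\le\tau/\sqrt M$, proves the lemma. ∎

*Proof of Theorem 6.3:* For a set $I$ of consecutive steps, let $x_k(I)$ be the total mass gained or lost by label $k$. Define

$$\Phi(I)=\text{(mass of points relabeled at least once in }I)+\sum_k\big(1-e^{-x_k(I)}\big).$$

Let a window $I$ have parts $I_1,I_2,I_3$, and put $\psi_i=1-e^{-x_k(I_i)}\ge\theta_i(k)/2$. Then

$$\sum_i\psi_i-\big(1-e^{-x_k(I)}\big)=\sum_{i<j}\psi_i\psi_j-\psi_1\psi_2\psi_3\ge\frac23\sum_{i<j}\psi_i\psi_j.$$

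It follows that

$$\Phi(I_1)+\Phi(I_2)+\Phi(I_3)-\Phi(I)\ge b+\Pi/6.\tag{9}$$

Take the first $3^d$ steps, where $M/3<3^d\le M$, and divide them recursively into thirds. The sum of $\Phi$ over single steps is at most $3W$. Since (9) telescopes, the sum of $b+\Pi/6$ over all windows is at most $3W$.

At each scale, the sum of $\Sigma$ is at most $2W$, and the sum of $\tau$ exceeds $M/9$. Summing Lemma 6.4 over the $\Omega(\log M)$ scales with $\tau\le\sqrt M$ gives $M\log M=O(W)$. Since $W\le3MR$, the theorem follows. ∎

## VII. Conclusion

We have quantified the conflict between heavy-load performance and adaptation to the fleet size, for exactly equitable planar territories. Table I summarizes the results.

**TABLE I. Worst-case recourse while the fleet grows from $M$ to $2M$**

| Territories | Heavy-load factor | Lower bound | Upper bound |
|---|---|---|---|
| Measurable | $1$ | $1/2$ | $\ln2$ |
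| Convex | unrestricted | $\Omega(\log M)$ | $O(\log M)$ |
| Convex | at most $H$ | $\Omega\big(\log M+\frac{M}{H^2\log(2H)}\big)$ | $O\big((1+\frac M{H^2})\log^5M\big)$ |
| Convex | $O(1)$ | $\Omega(M)$ | $M$ |

Several questions remain open. First, the general trade-off has a polylogarithmic gap. Second, our hard densities are highly concentrated, and we do not know whether the uniform density admits bounded recourse with convex cells. Third, the lower bounds use exact equitability, so they do not cover partitions designed for a load bounded away from one. Finally, our cells may be long and thin, and we give no light-load guarantee or distributed implementation.
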